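# Nonparametric Optimality of Conditional Noise-Contrastive Estimation by Normalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional noise-contrastive estimation (CNCE) fits an unnormalised model by learning which member of a pair is a data point and which is its noisy copy. Its main theorem, due to Ceylan and Gutmann, identifies the unique minimiser of the population loss. Existing arguments use the calculus of variations, Bregman divergences, or the pointwise solution of a two-class classification problem. We give a proof of a few lines that needs none of these. Exchanging the members of the pair shows that every candidate function defines a normalised density on pairs, and the inequality $\log t\le t-1$ then gives both optimality and uniqueness. The same lines prove the extended theorem, in which the noise may leave the domain of the data.

## 1. Introduction

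An unnormalised model specifies a density $\exp f(\mathbf u)/Z$ without providing the constant $Z$. Its likelihood can therefore not be evaluated, and other criteria are needed to fit $f$ to samples from a data density $p_d$. Among them are score matching (Hyvärinen, 2005) and noise-contrastive estimation (Gutmann & Hyvärinen, 2012).

Ceylan & Gutmann (2018) introduced conditional noise-contrastive estimation (CNCE), where each data point is contrasted with noise drawn conditionally on it. They justify the method by a nonparametric estimation theorem, which says that the population loss is uniquely minimised at the log-ratio determined by $p_d$. Their proof computes the first and second variations of the loss. A further argument treats noise that leaves the domain of the data.

Shorter routes have appeared since. Ryu et al. (2025) obtain Fisher consistency for a family of CNCE losses from a Bregman representation, under a condition on the supports. The simplest route known to us, taken by Yair & Michaeli (2021) and Yu et al. (2026), is to quote the formula for the optimal binary classifier. The optimisation is then contained in the quoted result.

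The proof given here replaces that optimisation by the computation of one integral. Although the model for a single point is unnormalised, it induces a normalised model for pairs, so the classical argument for maximum likelihood (Gibbs' inequality, as in Wald, 1949) applies directly. The normalisation comes from a swap identity that is also used in testing by betting (Ramdas, 2026).

Section 2 states the theorem and explains the idea, Section 3 compares the proof with earlier ones, and Section 4 concludes. The complete proof is in Supplementary Material A.

## 2. Conditional noise-contrastive estimation

Let the data take values in $\mathbb X$ and the noise in $\mathbb Y\supseteq\mathbb X$, and put $\mathbb U=\mathbb Y$. We extend $p_d$ by zero to $\mathbb U$ and write $p_c(\cdot|\mathbf u)$, $\mathbf u\in\mathbb U$, for the conditional noise density. Densities are finite-valued and taken with respect to a $\sigma$-finite measure on $\mathbb U$, which covers continuous and discrete data. All functions are assumed measurable.

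A data–noise pair $(\mathbf x,\mathbf y)$ and the exchanged pair $(\mathbf y,\mathbf x)$ have the densities

$$p_\alpha(\mathbf u_1,\mathbf u_2)=p_d(\mathbf u_1)p_c(\mathbf u_2|\mathbf u_1),\qquad p_\beta(\mathbf u_1,\mathbf u_2)=p_\alpha(\mathbf u_2,\mathbf u_1).\tag{1}$$

Let $S=\{p_\alpha+p_\beta>0\}$. CNCE minimises

$$\tilde{\mathcal J}[G]=2\,\mathbb E_{\mathbf{xy}}\log\bigl(1+\exp(-G(\mathbf x,\mathbf y))\bigr)\in[0,\infty]\tag{2}$$

over functions of the form

$$G(\mathbf u_1,\mathbf u_2)=f(\mathbf u_1)-f(\mathbf u_2)+\log\frac{p_c(\mathbf u_2|\mathbf u_1)}{p_c(\mathbf u_1|\mathbf u_2)}.\tag{3}$$

Here $f$ is real-valued, except that we also permit $f=-\infty$ where $p_d=0$, so that $f=\log p_d$ is a candidate. Infinities of opposite sign never meet in (3) on $S$. Thus $G$ is a well-defined map from $S$ to $[-\infty,\infty]$, and it is *antisymmetric*: $G(\mathbf u_2,\mathbf u_1)=-G(\mathbf u_1,\mathbf u_2)$. No other property of (3) is needed.

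**Theorem (Nonparametric estimation).** *Assume $\mathbb X\subseteq\mathbb Y$, and let*

$$G^*(\mathbf u_1,\mathbf u_2)=\log\frac{p_d(\mathbf u_1)p_c(\mathbf u_2|\mathbf u_1)}{p_d(\mathbf u_2)p_c(\mathbf u_1|\mathbf u_2)},\qquad(\mathbf u_1,\mathbf u_2)\in S,\tag{4}$$

*which is (3) with $f=\log p_d$. Every antisymmetric $G:S\to[-\infty,\infty]$, and in particular every $G$ of the form (3), satisfies*

$$\tilde{\mathcal J}[G]\ge\tilde{\mathcal J}[G^*],$$

*with equality if and only if $G=G^*$ almost everywhere on $S$.*

This contains both the theorem in Section 2 of Ceylan & Gutmann (2018), where $\mathbb X=\mathbb Y$, and the extension in their supplement. They assert uniqueness for the pairs in $\mathbb X\times\mathbb X$ with $p_d(\mathbf u_1)>0$ and $p_c(\mathbf u_1|\mathbf u_2)>0$. Their requirement that (3) be real-valued forces $p_c(\mathbf u_2|\mathbf u_1)>0$ at such a pair, so the pair lies in $S$. Outside $S$, formula (4) reads $0/0$. Uniqueness is necessarily meant up to null sets, since these do not affect the loss.

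The idea of the proof is to attach to each $G$ the function

$$q_G=(p_\alpha+p_\beta)\,\sigma(G),\qquad\sigma(t)=\frac1{1+e^{-t}}.\tag{5}$$

Adding $q_G$ to its exchanged copy gives $p_\alpha+p_\beta$, so $q_G$ has integral one for every $G$. Moreover, $q_{G^*}=p_\alpha$ is the true density of the pair. The factor $p_\alpha+p_\beta$ cancels in likelihood ratios, and hence

$$\tilde{\mathcal J}[G]-\tilde{\mathcal J}[G^*]=2\,\mathbb E_{\mathbf{xy}}\log\frac{p_\alpha}{q_G}.\tag{6}$$

The right-hand side is twice a Kullback–Leibler divergence. In other words, CNCE is maximum likelihood estimation in the normalised family $\{q_G\}$. Supplementary Material A gives the argument in full, without assuming any property of the divergence.

Two further facts help to interpret the theorem, although its proof does not use them. First, if $p_c>0$ everywhere, as for Gaussian noise, a minimising $f$ satisfies $\exp f\propto p_d$ almost everywhere. Second, permitting $f=-\infty$ does not lower the infimum of the loss, and serves only to ensure that it is attained. Both are verified in Supplementary Material B.

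## 3. Comparison with earlier proofs

### 3.1. Earlier proofs

**The variational proof** of Ceylan & Gutmann (2018) expands the loss to second order in a perturbation of $f$, changes variables in the linear term, solves the stationarity equation, and checks the sign of the quadratic term. For $\mathbb X\subsetneq\mathbb Y$, it also decomposes the domain of integration. Our proof keeps only the change of variables. In particular, it has no expansion under an integral sign to justify.

**The Bregman proof** of Ryu et al. (2025, Proposition 2.2) represents the loss, up to a constant, as an averaged Bregman divergence between the true and the modelled density ratio. It covers many losses at once. For the loss (2), one has to identify the generator, check its strict convexity, and verify the representation. The proposition also assumes that $p_\alpha$ and $p_\beta$ have the same support, which excludes, for example, Gaussian noise on positive data.

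**The classifier proof** (Yair & Michaeli, 2021, Section 2.2; Yu et al., 2026, Section 2) is the closest to ours. Suppose that the quoted formula is proved in the usual way, as in Goodfellow et al. (2014, Proposition 1). One first rewrites (2) as a two-class loss. For each pair, one then solves

$$\min_{t\in[-\infty,\infty]}\ a\log(1+e^{-t})+b\log(1+e^{t}),\qquad a=p_\alpha,\quad b=p_\beta,\tag{7}$$

and proves that the solution is unique. This includes the cases $a=0$ and $b=0$, where the solution lies at infinity. Finally, one integrates and uses the finiteness of the minimum.

Our proof shares the exchange of variables and the finiteness check with this route, but needs neither the two-class loss nor problem (7). The two arguments are related, since (7) can also be solved by applying $\log t\le t-1$ to each of its terms. The saving comes from exchanging variables in the normalising integral rather than in the loss. Only the single term in (2) then has to be bounded, and only on the set $\{p_\alpha>0\}$, where it does not matter whether $p_\beta$ vanishes. As the classifier proof is already short, this saving is smaller than the one over the variational proof.

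### 3.2. Sources of the ingredients

Neither ingredient is new by itself. Bounding the expected logarithm of a ratio whose mean is at most one is classical (Wald, 1949), and is also how the numeraire e-variable is shown to be log-optimal (Larsson et al., 2025). Ramdas (2026, Appendix A) builds two-sample tests from the fact that $2\sigma(h(x)-h(y))$ and its exchanged copy sum to two, and learns $h$ with a logistic loss on the order of the pair.

Similar devices have been used for other losses. Kwon & Baek (2023) apply the tangent bound for the logarithm to an objective for estimating entropy production. Zeng et al. (2026) combine a symmetric weight on pairs with an antisymmetric model under a squared loss. Our contribution is to prove the CNCE theorem, with its extension, from the normalisation of (5).

## 4. Conclusions

We showed that the nonparametric estimation theorem for CNCE follows from one normalisation identity and one elementary inequality. The proof gives global optimality and uniqueness together, and needs no assumption of smoothness, integrability or equal supports. Like the original theorem, it concerns the population loss. Finite-sample behaviour and the small-noise connection to score matching are separate questions, for which see Ceylan & Gutmann (2018) and Ryu et al. (2025).

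# Supplementary Material

## A. Proof of nonparametric estimation theorem

The function $\sigma$ is strictly increasing on $[-\infty,\infty]$ and satisfies $\sigma(t)+\sigma(-t)=1$. In terms of $\sigma$, the loss is $\tilde{\mathcal J}[G]=-2\,\mathbb E_{\mathbf{xy}}\log\sigma(G)$. We use that $\log t\le t-1$ for $t\ge0$, with equality only at $t=1$.

*Proof.* Exchanging $\mathbf u_1$ and $\mathbf u_2$ preserves $S$ and $p_\alpha+p_\beta$, and changes the sign of $G$. Therefore

$$\int_S(p_\alpha+p_\beta)\,\sigma(G)=\int_S(p_\alpha+p_\beta)\,\frac{\sigma(G)+\sigma(-G)}2=1.\tag{8}$$

On $\{p_\alpha>0\}$ we have $\sigma(G^*)=p_\alpha/(p_\alpha+p_\beta)>0$. By (8), the ratio $R=\sigma(G)/\sigma(G^*)$ satisfies

$$\mathbb E_{\mathbf{xy}}R=\int_{\{p_\alpha>0\}}(p_\alpha+p_\beta)\,\sigma(G)\le1.$$

The value $\tilde{\mathcal J}[G^*]=2\,\mathbb E_{\mathbf{xy}}\log(1+p_\beta/p_\alpha)\le2\int p_\beta=2$ is finite, so we may subtract it:

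$$\tilde{\mathcal J}[G]-\tilde{\mathcal J}[G^*]=-2\,\mathbb E_{\mathbf{xy}}\log R\ \ge\ 2\,\mathbb E_{\mathbf{xy}}(1-R)\ \ge\ 0.\tag{9}$$

If the left-hand side is zero, the first inequality is an equality, which forces $R=1$ almost surely. Thus $G=G^*$ almost everywhere on $\{p_\alpha>0\}$ and, by antisymmetry, on $\{p_\beta>0\}$. These two sets cover $S$. Conversely, functions that agree almost everywhere on $S$ have the same loss. ∎

## B. Proof of the two further facts

*Recovery of the data density.* Suppose that $p_c>0$ everywhere and that $f$ minimises the loss. Then $S\supseteq\{p_d>0\}\times\mathbb U$, and the noise term in (3) is finite. By the theorem and Fubini's theorem, there is a point $\mathbf u_1$ with $p_d(\mathbf u_1)>0$ such that

$$f(\mathbf u_1)-f(\mathbf u)=\log p_d(\mathbf u_1)-\log p_d(\mathbf u)$$

for almost every $\mathbf u$. Hence $\exp f=c\,p_d$ almost everywhere, with $c=\exp f(\mathbf u_1)/p_d(\mathbf u_1)>0$. ∎

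*Real-valued functions give the same infimum.* Take a strictly positive probability density $h$ on $\mathbb U$, which exists by $\sigma$-finiteness. For $\delta>0$, let $G_\delta$ be (3) with the real-valued function $f=\log(p_d+\delta h)$. On $\{p_\alpha>0\}$,

$$e^{-G_\delta(\mathbf u_1,\mathbf u_2)}\le e^{-G^*(\mathbf u_1,\mathbf u_2)}+\delta\,\frac{h(\mathbf u_2)p_c(\mathbf u_1|\mathbf u_2)}{p_\alpha(\mathbf u_1,\mathbf u_2)}.$$

The last fraction has expectation at most one, and $\log(1+s+t)\le\log(1+s)+t$ for $s,t\ge0$. Together with the theorem, this gives

$$\tilde{\mathcal J}[G^*]\le\tilde{\mathcal J}[G_\delta]\le\tilde{\mathcal J}[G^*]+2\delta,$$

and we let $\delta\to0$. ∎
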